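# Sharp Rate Limits of Accelerated Saddle Flow Dynamics for Bilinearly Coupled Minimax Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Mallada, Li, and You proposed to speed up saddle flow dynamics beyond the strong convexity constant $m_f$ by transforming the Lagrangian with a change of variable and a proximal regularization. This paper determines how far that strategy can go for an $m_f$-strongly convex, $l_f$-smooth objective on an affine feasible set of dimension $d\ge1$. We allow any number of such steps and of auxiliary variables. The design must be linear, time-invariant, well posed, independent of the objective, and normalized to exclude a rescaling of time. With $\mu=m_fl_f/(l_f-m_f)$, the supremum of the rates certified by a common quadratic Lyapunov function is exactly $\mu$, and the supremum of the asymptotic rates is exactly $2\mu$. The supremum of the global exponential rates lies between $1.5\mu$ and $1.55\mu$ for every $d\ge2$, and tends to $1.5\mu$ as $d\to\infty$. Explicit saddle flows approach $\mu$, $1.5\mu$, and $2\mu$. In contrast, the original two-step algorithm cannot guarantee any rate above $m_f$.**

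## I. INTRODUCTION

Saddle flow dynamics, which go back to [2], solve a constrained optimization problem by descending its Lagrangian in the primal variable and ascending it in the dual variable. For a smooth strongly convex objective with full-rank equality constraints, the convergence is exponential. Rate estimates are available for the standard and augmented Lagrangians [3]–[5], for proportional-integral-derivative multiplier updates [6], and for proximal and preconditioned variants [7].

Liu, Mallada, Li, and You [1] observed that such estimates appear to be capped by the strong convexity constant $m_f$. To remove the cap, they mix the dual variable into the primal one and then take a Moreau envelope in the dual variable. They state a rate above $m_f$ and leave its full optimization open. Their steps can also be repeated, applied to other variables, or combined with auxiliary variables. This raises a question about the whole strategy: how fast can a saddle flow be made by rewriting the Lagrangian?

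Known limits of this kind concern particular dynamics or quadratic objectives. For the heavy-ball flow [8], rates were proved in [9], and the exact worst case over strongly convex functions was found in [10]. Cycles, planar spirals, and mixtures of spirals have served as hard instances for the discrete heavy-ball method [11]–[13]. On quadratic objectives, a gain-margin argument bounds the rates of a general class of linear time-invariant iterations [14]. Quadratic objectives do not suffice for our question, since they only yield the constant $2$ below. For a given discrete-time system, Kharitenko and Scherer [15] convert the absence of a Zames–Falb multiplier [16] into a destabilizing nonlinearity in a higher dimension. We use their duality idea, but must apply it to all designs at once, including designs that depend on the dimension and couple the coordinates.

In this paper, we define a class of reformulations that contains the algorithm of [1] and the well-posed compositions of its steps. The rate limits of this class are multiples of

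$$\mu:=\Big(\frac1{m_f}-\frac1{l_f}\Big)^{-1}=\frac{m_fl_f}{l_f-m_f}. \tag{1}$$

Our contributions, for a feasible set of dimension $d\ge1$, are as follows.

(i) We construct saddle flows that do exceed $m_f$. Their rates approach $\mu$ with a quadratic Lyapunov function, $3\mu/2$ globally, and $2\mu$ asymptotically.

(ii) We prove that no reformulation improves on the constants $\mu$ and $2\mu$.

(iii) For $d\ge2$, we prove that no reformulation has a global exponential rate above $\min\{1.55,\ 1.5+10d^{-1/5}\}\mu$. This is the main result. The constant $3/2$ comes from an integral bound on the phase of noncausal multipliers, which we derive from the maximum of a random walk.

(iv) We show that the algorithm of [1] cannot guarantee a rate above $m_f$, so that [1, Theorem 2] needs a correction.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|w\|_M^2:=w^TMw$ for $M\succ0$. For a complex vector, $\gamma^T$ is the transpose and $\gamma^*$ is the conjugate transpose. The imaginary unit is $\mathrm i$, and $\mathbb E$ denotes expectation. Unless stated otherwise, $\log$ and $\arg$ are the principal branches.

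## II. PROBLEM AND RESULT

### A. Problem Statement

We consider the minimization of $f(x)$ subject to $Ax=b$, with $A\in\mathbb R^{m\times n}$. Moving the origin to a feasible point makes $b=0$, which gives the minimax problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ L(x,y):=f(x)+y^TAx. \tag{2}$$

**Assumption 1.** *The objective belongs to the class $\mathcal F$ of $\mathcal C^2$ functions with $m_fI\preceq\nabla^2f\preceq l_fI$, where $0<m_f<l_f$.*

**Assumption 2.** *$AA^T\succeq\underline\sigma_AI$ for some $\underline\sigma_A>0$, and $d:=\dim\ker A=n-m\ge1$.*

Both assumptions hold throughout. They give $L$ a unique saddle point $(x_\star,y_\star)$. The condition $d\ge1$ only excludes a feasible set that is a single point.

### B. Algorithm Class

We replace $L$ by a function of $z=(u,v,p)$, whose three blocks have arbitrary finite dimensions. The flow descends in $u$ and ascends in $v$. The block $p$, which may be absent, is eliminated by an inner problem. We write $w:=(u,v)$.

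**Definition 1** (Reformulation)**.** *A reformulation of (2) is a family of functions*

$$\mathcal L_f(z)=f(Ez)+\tfrac12z^TQz,\qquad f\in\mathcal F, \tag{3}$$

*where the matrices $E$ and $Q=Q^T$ may depend on $A,m_f,l_f$ but not on $f$, and satisfy two conditions.*

*(R1) The Hessian of $\mathcal L_f$ with respect to $p$ is nonsingular everywhere, for every $f\in\mathcal F$.*

*(R2) For every $\xi\in\ker A$, there is $z_\xi=(u_\xi,0,p_\xi)$ with $Ez_\xi=\xi$, $Qz_\xi=0$, and $\|u_\xi\|\ge\|\xi\|$.*

The Hessians in (R1) form a compact set of invertible matrices. By Hadamard's global inverse function theorem, $p\mapsto\nabla_p\mathcal L_f(w,p)$ is a diffeomorphism whose inverse is Lipschitz, uniformly in $w$. Let $p^\star(w)$ be its zero, and let $S_f(w):=\mathcal L_f(w,p^\star(w))$. The algorithm is the saddle flow

$$\dot u=-\nabla_uS_f(u,v),\qquad \dot v=\nabla_vS_f(u,v). \tag{4}$$

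Its vector field is $\mathcal C^1$ and globally Lipschitz. With $J:=\operatorname{diag}(I,-I,0)$, it is equivalent to

$$J\dot z=-Qz-E^T\nabla f(Ez). \tag{5}$$

Condition (R2) concerns the case $(x_\star,y_\star)=(\xi,0)$. It asks that this saddle point be represented by a stationary point whose dual part is still zero and whose primal part has not been shrunk. This is a weak form of the correspondence $x_\star=u_\star-\alpha A^TB^{-1}v_\star$, $y_\star=B^{-1}v_\star$ in [1, Theorem 1]. Some normalization is necessary, because replacing $S_f(w)$ by $S_f(\lambda w)$ multiplies every rate by $\lambda^2$.

**Remark 1.** *The Lagrangian (2) is a reformulation. The form (3) and condition (R2) are preserved by:*

1) *a change of variable $(u,v)\mapsto(u+B_1v,\,B_2v)$ with $B_2$ invertible;*
2) *a proximal regularization of any primal or dual block, which moves that block into $p$ and replaces it by its proximal center;*
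3) *the addition of new variables and of any quadratic form in these variables, $v$, and $AEz$.*

*Hence any finite composition of these steps that satisfies (R1) is a reformulation. In particular, the algorithm of [1], with its condition $2\eta>\alpha l_f$, is the case*

$$\mathcal L_f=f(u-\alpha A^TB^{-1}p)+\eta p^TB^{-T}Au-\eta\alpha\|A^TB^{-1}p\|^2-\tfrac\rho2\|p-v\|^2,$$

*with $z_\xi=(\xi,0,0)$.*

**Definition 2** (Rates)**.** *Let $c>0$. A reformulation has the following rates if, for every $f\in\mathcal F$, the flow (4) has an equilibrium $w_\star$ such that all trajectories satisfy the stated estimate for $t\ge0$.*

1) *Quadratic rate $c$: $\|w(t)-w_\star\|_M\le e^{-ct}\|w(0)-w_\star\|_M$, where $M\succ0$ does not depend on $f$.*
2) *Global rate $c$: $\|w(t)-w_\star\|\le C_fe^{-ct}\|w(0)-w_\star\|$, where $C_f$ may depend on $f$.*
3) *Asymptotic rate $c$: $\|w(t)-w_\star\|=O(e^{-ct})$, where the constant may depend on $f$ and on the trajectory.*

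Each property implies the next. If every $S_f$ is $c$-strongly convex-strongly concave, then $c$ is a quadratic rate with $M=I$ [7, Corollary 15]. This is the certificate used in [1].

### C. Main Result

Fix $\ell>l_f$, and let $\mu_\ell:=m_f\ell/(\ell-m_f)$. Then $\mu_\ell>m_f$, and $\mu_\ell\uparrow\mu$ as $\ell\downarrow l_f$. Define

$$\hat L(u,y):=\max_x\Big\{L(x,y)-\frac\ell2\Big\|x+\frac1\ell A^Ty-u\Big\|^2\Big\},\qquad \Phi(u):=\max_y\hat L(u,y). \tag{6}$$

Our two algorithms are the saddle flows of

$$S^{\rm I}(u,v):=\hat L(u,\eta v),\qquad S^{\rm II}(u,v):=\Phi(u-v)-\frac q2\|v\|^2, \tag{7}$$

where $\eta,q>0$. Here $v\in\mathbb R^m$ in $S^{\rm I}$, and $v\in\mathbb R^n$ in $S^{\rm II}$.

**Theorem 1** (Attainable Rates)**.** *Both functions in (7) arise from reformulations. Their equilibria satisfy $u_\star=x_\star+A^Ty_\star/\ell$, which determines $(x_\star,y_\star)$. Moreover:*

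1) *If $\eta^2\underline\sigma_A\ge\ell\mu_\ell$, then $S^{\rm I}$ is $\mu_\ell$-strongly convex-strongly concave and has quadratic rate $\mu_\ell$.*
2) *If $q=9\mu_\ell/2$, then $S^{\rm II}$ has global rate $3\mu_\ell/2$, with a constant $C_f$ independent of $f$.*
3) *If $q=4\mu_\ell$, then $S^{\rm II}$ has every asymptotic rate below $2\mu_\ell$.*

The proof is given in Section III. The next theorem holds for every $A$ and every reformulation, whatever its number of variables.

**Theorem 2** (Rate Limits)**.** *Let Assumptions 1 and 2 hold, and consider any reformulation.*

1) *Every quadratic rate satisfies $c\le\mu$.*
2) *Every asymptotic rate satisfies $c\le2\mu$.*
3) *If $d\ge2$, every global rate satisfies*

$$c\le\min\Big\{\frac{31}{20},\ \frac32+\frac{10}{d^{1/5}}\Big\}\,\mu.$$

Parts 1 and 2 are proved in Section IV, and part 3 in Section V. Letting $\ell\downarrow l_f$ in Theorem 1 gives the following summary.

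**Corollary 3.** *Over all reformulations, the supremum of the quadratic rates is $\mu$, and that of the asymptotic rates is $2\mu$. The supremum of the global rates lies in $[1.5\mu,\,1.55\mu]$ for $d\ge2$, and converges to $1.5\mu$ as $d\to\infty$, uniformly in $A$.*

For large $l_f/m_f$, the constant $\mu$ is close to $m_f$. Enhancing strong convexity-strong concavity can then gain almost nothing, although a factor $3/2$ remains available by other means. The algorithm of [1] realizes neither gain.

**Proposition 4.** *For $d\ge1$ and any admissible $\eta,\alpha,\rho,B$, the algorithm of [1] has no asymptotic rate above $m_f$.*

*Proof.* Its primal equation is $\dot u=-\nabla f(u-\alpha A^TB^{-1}p^\star)-\eta A^TB^{-1}p^\star$. Take $f=\frac{m_f}2\|x\|^2$, for which the origin is an equilibrium, and a nonzero $\xi\in\ker A$. Then $\xi^T\dot u=-m_f\xi^Tu$, so $\xi^Tu(t)=e^{-m_ft}\xi^Tu(0)$. ■

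**Remark 2.** *The rate stated in [1, Theorem 2] exceeds $m_f$ for the parameters in [1, (7)]. That theorem therefore fails when $m<n$. The gap is in [1, (15a)], where a matrix of rank at most $m$ is bounded below by a positive multiple of $I_n$. The rate $m_f$ itself, guaranteed in [1, Corollary 3], is unaffected.*

## III. ALGORITHM DEVELOPMENT AND ANALYSIS

This section proves Theorem 1. The function $\hat L$ uses the change of variable of [1] with $\alpha=1/\ell$. The difference is that the proximal maximization acts on the primal variable, so it reaches the directions in $\ker A$.

### A. Primal Proximal Regularization

The expression maximized in the definition of $\hat L$ equals

$$f(x)-\frac\ell2\|x-u\|^2+y^TAu-\frac1{2\ell}\|A^Ty\|^2. \tag{8}$$

Its Hessian in $(x,y)$ is $\operatorname{diag}(\nabla^2f-\ell I,\,-AA^T/\ell)\prec0$. Thus (R1) holds for $S^{\rm I}$ with $p=x$, and for $S^{\rm II}$ with $p=(x,y)$. In both cases, (R2) holds with $u=x=\xi$ and all other variables zero.

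Let $f^\ell(u):=\max_x\{f(x)-\frac\ell2\|x-u\|^2\}$. The maximizer satisfies $u=x-\nabla f(x)/\ell$, and $\nabla f^\ell(u)=\nabla f(x)$. Differentiating gives

$$\mu_\ell I\preceq\nabla^2f^\ell(u)=\big(\nabla^2f(x)^{-1}-I/\ell\big)^{-1}\preceq\frac{l_f\ell}{\ell-l_f}I. \tag{9}$$

By (8), $\hat L(u,y)=f^\ell(u)+y^TAu-\frac1{2\ell}\|A^Ty\|^2$. Hence $S^{\rm I}$ is $\mu_\ell$-strongly convex in $u$ and $(\eta^2\underline\sigma_A/\ell)$-strongly concave in $v$, which proves part 1.

At the saddle point of $\hat L$, stationarity in $u$ gives $\nabla f(x)+A^Ty=0$, so $u=x+A^Ty/\ell$. Stationarity in $y$ then gives $Ax=0$. Therefore $u_\star=x_\star+A^Ty_\star/\ell$. The two summands are the components of $u_\star$ in $\ker A$ and its orthogonal complement, so $u_\star$ determines $(x_\star,y_\star)$.

### B. Auxiliary Dual Variable

The function $S^{\rm II}$ is obtained by appending the term $-\frac q2\|v\|^2$ to $\Phi$ and applying a second change of variable. We have

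$$\Phi(u)=f^\ell(u)+\frac\ell2u^TA^T(AA^T)^{-1}Au.$$

By (9), $\Phi$ is $\mu_\ell$-strongly convex and its Hessian is bounded uniformly in $f$. Its minimizer is $u_\star$. The saddle flow is

$$\dot u=-\nabla\Phi(u-v),\qquad\dot v=-\nabla\Phi(u-v)-qv,$$

with equilibrium $(u_\star,0)$. Setting $r:=u-v-u_\star$ gives $\dot r=qv$ and

$$\ddot r+q\dot r+q\nabla\Phi(u_\star+r)=0. \tag{10}$$

This is a heavy-ball flow. The two choices of $q$ correspond to the known dampings of [9] and [8], respectively; see also [10]. We include the short convergence proofs.

### C. Convergence Analysis

For part 2, let $c=3\mu_\ell/2$, so that $q=3c$ and $q\mu_\ell=2c^2$. The function

$$\psi(r):=\Phi(u_\star+r)-\Phi(u_\star)-\frac{\mu_\ell}2\|r\|^2$$

is convex, with $0\le\psi(r)\le r^T\nabla\psi(r)$. For $e:=\dot r+2cr$, equation (10) reads $\dot e=-ce-q\nabla\psi(r)$. Thus $V:=\frac12\|e\|^2+q\psi(r)$ satisfies

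$$\dot V=-c\|e\|^2-2cq\,r^T\nabla\psi(r)\le-2cV.$$

It follows that $\|e(t)\|\le\sqrt{2V(0)}\exp(-ct)$. Solving $\dot r+2cr=e$ then yields

$$\|r(t)\|\le\big(\|r(0)\|+\sqrt{2V(0)}/c\big)\exp(-ct).$$

The pair $(r,e)$ is an invertible linear image of $w-w_\star$, and $V(0)\le C\|w(0)-w_\star\|^2$ with $C$ independent of $f$. This proves part 2.

For part 3, the coercive energy $\frac12\|\dot r\|^2+q\Phi(u_\star+r)$ has derivative $-q\|\dot r\|^2$. By LaSalle's invariance principle, every trajectory converges to the equilibrium. The eigenvalues of the linearization solve $s^2+qs+q\lambda=0$, where $\lambda\ge\mu_\ell=q/4$ is an eigenvalue of $\nabla^2\Phi(u_\star)$. They all have real part $-2\mu_\ell$. Since the vector field is $\mathcal C^1$, every $c<2\mu_\ell$ is an asymptotic rate. ■

## IV. RATE LIMITS FROM QUADRATIC OBJECTIVES

In this section and the next, we fix a reformulation with asymptotic rate $c$, and let $\mathbb H:=\{s\in\mathbb C:\operatorname{Re}s>-c\}$. We show that a large rate forces a large phase lag in a transfer function. Each notion of rate then limits the lag that can be tolerated.

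### A. Phase Lag of a Reformulation

Let $\theta:=1-m_f/l_f$, so that $\mu=m_f/\theta$. Define

$$K:=Q+m_fE^TE,\qquad P(s):=\theta E(sJ+K)^{-1}E^T+\frac1{l_f}I.$$

Note that $P(s)^T=P(s)$. With the signals

$$a:=\nabla f(x)-m_fx,\qquad\zeta:=\theta x-a/l_f,\qquad x=Ez,$$

the flow (5) becomes $J\dot z=-Kz-E^Ta$, and $-P(s)$ is the transfer function from $a$ to $\zeta$. For a real unit vector $\xi\in\ker A$, put $h_\xi(s):=\xi^TP(s)\xi$.

**Lemma 5.** *The matrix $sJ+K$ is invertible on $\mathbb H$. Each $h_\xi$ omits the ray $(-\infty,0]$ on $\mathbb H$, and*

$$h_\xi(0)=\frac1{m_f},\qquad-\frac{h_\xi'(0)}{h_\xi(0)}\ge\frac1\mu. \tag{11}$$

*Proof.* Let $f=\frac12x^THx\in\mathcal F$. The flow is then linear and $w_\star=0$. Suppose $(sJ+Q+E^THE)z=0$ for some $z\ne0$. The $w$-block of $z$ is nonzero by (R1), so $s$ is an eigenvalue of the flow and $\operatorname{Re}s\le-c$. Hence $sJ+Q+E^THE$ is invertible on $\mathbb H$. The choice $H=m_fI$ gives the first claim.

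Suppose $h_\xi(s)=-\tau\le0$ at some $s\in\mathbb H$. Set

$$k:=\frac{\theta}{\tau+1/l_f}\in(0,\,l_f-m_f],\qquad z:=(sJ+K)^{-1}E^T\xi.$$

Then $k\xi^TEz=-1$, so $z\ne0$ and $(sJ+K+kE^T\xi\xi^TE)z=0$. This contradicts invertibility for $H=m_fI+k\xi\xi^T$.

Finally, (R2) gives $Kz_\xi=m_fE^T\xi$, that is, $K^{-1}E^T\xi=z_\xi/m_f$. Therefore

$$h_\xi(0)=\frac\theta{m_f}+\frac1{l_f}=\frac1{m_f},\qquad h_\xi'(0)=-\frac\theta{m_f^2}z_\xi^TJz_\xi=-\frac{\theta\|u_\xi\|^2}{m_f^2}.$$

Since $\|u_\xi\|\ge1$, (11) follows. ■

Define

$$s_\omega:=-1+\mathrm i\omega,\qquad W(\omega):=\frac{4\omega}{\pi(1+\omega^2)^2},\qquad\text{so that}\quad\int_\Omega^\infty W=\frac2{\pi(1+\Omega^2)}.$$

**Lemma 6.** *Let $g$ be analytic on a half-plane $\operatorname{Re}s>-c'$, real on the real axis, and have a bounded imaginary part. Then, for $0<\sigma<c'$,*

$$\sigma g'(0)=\int_0^\infty\operatorname{Im}g(\sigma s_\omega)\,W(\omega)\,d\omega.$$

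*Proof.* The Poisson formula for bounded harmonic functions gives

$$\operatorname{Im}g(\mathrm i\sigma y)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}g(\sigma s_\omega)}{1+(y-\omega)^2}\,d\omega.$$

Differentiate at $y=0$, and use that the numerator is odd in $\omega$. ■

For a given $\sigma\in(0,c)$, define the phase lag $\phi_\xi(\omega):=-\arg h_\xi(\sigma s_\omega)\in(-\pi,\pi)$. Applying Lemma 6 to $\log h_\xi$ and using (11), we obtain

$$\frac\sigma\mu\le\int_0^\infty\phi_\xi(\omega)W(\omega)\,d\omega. \tag{12}$$

### B. Asymptotic and Quadratic Rates

*Proof of Theorem 2, part 2.* Since $\phi_\xi<\pi$ and $\int_0^\infty W=2/\pi$, (12) gives $\sigma\le2\mu$. Let $\sigma\uparrow c$. ■

For part 1 we use the S-lemma [17]. It states that if $q_0,q_1$ are real quadratic forms, $q_1$ takes a positive value, and $q_0\le0$ wherever $q_1\ge0$, then $q_0+\tau q_1\le0$ everywhere for some $\tau\ge0$.

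*Proof of Theorem 2, part 1.* Fix a unit vector $\xi\in\ker A$. Given $w$ and a scalar $a$, let $p$ be determined by requiring the $p$-block of $Kz+aE^T\xi$ to vanish. This is possible by (R1). Define $\dot w$ through $J\dot z=-Kz-aE^T\xi$, and let $\zeta:=\theta\xi^TEz-a/l_f$. Both are linear in $(w,a)$. After complexification, the choice

$$a=1,\qquad z=-(sJ+K)^{-1}E^T\xi,\qquad s\in\mathbb H, \tag{13}$$

gives $\dot w=sw$ and $\zeta=-h_\xi(s)$. By (11), $h_\xi$ is not constant, so $a$ and $\zeta$ are linearly independent functionals.

If $a\zeta>0$, then $a=k\xi^TEz$ for some $k\in(0,l_f-m_f)$. In that case, $\dot w$ is the velocity of (4) for the quadratic objective with Hessian $m_fI+k\xi\xi^T$. The quadratic rate thus implies $w^TM\dot w+c\,w^TMw\le0$. By continuity and linear independence, this also holds when $a\zeta\ge0$. The S-lemma gives $\tau\ge0$ such that

$$w^TM\dot w+c\,w^TMw+\tau a\zeta\le0\qquad\text{for all }(w,a).$$

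Adding this inequality for the real and imaginary parts of (13) yields

$$(\operatorname{Re}s+c)\,w^*Mw\le\tau\operatorname{Re}h_\xi(s).$$

At $s=0$, we have $w=-(u_\xi,0)/m_f\ne0$, so $\tau>0$. Hence $\operatorname{Re}h_\xi\ge0$ on $\mathbb H$, and $\phi_\xi\le\pi/2$. Now (12) gives $\sigma\le\mu$ for all $\sigma<c$. ■

## V. EXTENSION TO NONQUADRATIC OBJECTIVES

To limit the global rate, we prescribe a slowly decaying spiral and then construct an objective that produces it.

### A. Slow Spirals

**Lemma 7.** *Let $0<\sigma<c$. Let $\omega_1,\dots,\omega_N$ be distinct positive integer multiples of some $\delta>0$, and write $s_j:=s_{\omega_j}$ and $P_j:=P(\sigma s_j)$. Suppose that $\gamma_1,\dots,\gamma_N\in\mathbb C^n$, not all zero, satisfy*

$$\gamma_j^TP_k\gamma_k=0\ \text{ for all }j,k,\qquad\gamma_j^*P_k\gamma_k=0\ \text{ for }j\ne k. \tag{14}$$

*Let $\lambda_j:=\gamma_j^*P_j\gamma_j$, and suppose that some $\beta\in\mathbb R$ satisfies*

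$$\sum_{j=1}^N\operatorname{Re}\big[\lambda_j(1-e^{s_j\tau})\big]\le\beta(e^{-2\tau}-1)\qquad\text{for all }\tau\in\mathbb R. \tag{15}$$

*Then $c$ is not a global rate. More precisely, there is a single $f\in\mathcal F\cap\mathcal C^\infty$ for which no constant $C_f$ works.*

The proof is provided in Appendix A. We apply the lemma first with one frequency and then with many.

### B. One Frequency

**Lemma 8.** *Let $\Gamma(\omega):=\omega+\frac4{27}\omega^3$. For all $\omega>0$ and $\tau\in\mathbb R$,*

$$\omega\sinh\tau-\sin\omega\tau\le\Gamma(\omega)(\cosh\tau-\cos\omega\tau). \tag{16}$$

*Moreover, $\int_0^\infty\arctan\Gamma(\omega)\,W(\omega)\,d\omega=11/20$.*

The proof is provided in Appendix B.

*Proof of Theorem 2, part 3, first bound.* Suppose $c>31\mu/20$ is a global rate, and fix $\sigma\in(31\mu/20,\,c)$. Take orthonormal $\xi_1,\xi_2\in\ker A$, and let $h_{jk}(s):=\xi_j^TP(s)\xi_k$. By Lemma 5, for $s\in\mathbb H$ the polynomial

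$$\chi\mapsto h_{11}\chi^2+2h_{12}\chi+h_{22}=(\chi\xi_1+\xi_2)^TP(s)(\chi\xi_1+\xi_2)$$

has degree two and no real root. By (11) and polarization, $(h_{jk}(0))=I/m_f$, so its roots at $s=0$ are $\pm\mathrm i$. By continuity, for every $s\in\mathbb H$ it has one root $\chi_+(s)$ in the upper half-plane and one root $\chi_-(s)$ in the lower half-plane. These roots are simple, hence analytic. Define

$$h:=h_{11}\,\frac{\chi_+-\chi_-}{2\mathrm i},\qquad g:=\log h_{11}+\log\frac{\chi_+-\chi_-}{2\mathrm i}.$$

The last fraction has a positive real part. Thus $g$ is analytic, $e^g=h$, and $|\operatorname{Im}g|<3\pi/2$.

We have $h^2=h_{11}h_{22}-h_{12}^2$, which is real and nonzero on the real axis and positive at $0$. Since $g(0)$ is real, $g$ is real on the real axis. Differentiating the same identity and using (11) gives

$$g'(0)=\frac{m_f}2\big(h_{11}'(0)+h_{22}'(0)\big)\le-\frac1\mu.$$

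Let $\phi(\omega):=-\operatorname{Im}g(\sigma s_\omega)$. By Lemmas 6 and 8,

$$\int_0^\infty\phi\,W\ge\frac\sigma\mu>\frac{31}{20}=\int_0^\infty\Big(\frac\pi2+\arctan\Gamma\Big)W.$$

Since $\phi(0)=0$, continuity gives some $\omega>0$ with $\phi(\omega)=\pi/2+\arctan\Gamma(\omega)$.

Evaluate all functions at $\sigma s_\omega$, and take $\gamma:=\chi_+\xi_1+\xi_2$. Then $\gamma^TP\gamma=0$. Also, $h_{11}\chi_++h_{12}=\mathrm ih$ and $h_{12}\chi_++h_{22}=-\mathrm ih\chi_+$, so

$$\gamma^*P\gamma=2h\operatorname{Im}\chi_+.$$

This is a positive multiple of $e^{-\mathrm i\phi(\omega)}$. After scaling $\gamma$, we therefore have $\lambda=-(\Gamma(\omega)+\mathrm i)$. With $N=1$ and $\beta=(\Gamma(\omega)+\omega)/2$, condition (15) multiplied by $e^\tau$ is exactly (16). Lemma 7 gives a contradiction. ■

### C. Many Frequencies

To reach $3/2$, we study the dual of condition (15). Let $\mathcal X$ be the convex set of laws of random variables $X$ that have finite support in $\mathbb R\setminus\{0\}$ and satisfy $\mathbb Ee^{-2X}\le1$. Define

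$$Z_X(s):=1-\mathbb Ee^{sX}.$$

These functions play the role of noncausal Zames–Falb multipliers for an exponential rate. Phase limitations of such multipliers have been studied for absolute stability, for example in [18]. The bound needed here is an integral one, with the same weight as (12).

**Lemma 9.** *For every law in $\mathcal X$, we have $\operatorname{Re}Z_X>0$ on the strip $-2<\operatorname{Re}s<0$, and*

$$\int_0^\infty\arg Z_X(s_\omega)\,W(\omega)\,d\omega\le\frac12.$$

*Proof.* The function $t\mapsto\mathbb Ee^{tX}$ is strictly convex and is at most $1$ at $t=-2$ and $t=0$. Hence $|\mathbb Ee^{sX}|\le\mathbb Ee^{(\operatorname{Re}s)X}<1$ on the strip, which proves the first claim.

Let $Y_k$ be the sum of $k$ independent copies of $X$, with $Y_0=0$. The series $\log Z_X(s)=-\sum_{k\ge1}\frac1k\mathbb Ee^{sY_k}$ converges uniformly on $\operatorname{Re}s=-1$. Thus

$$\arg Z_X(s_\omega)=-\sum_{k\ge1}\frac1k\,\mathbb E\big[e^{-Y_k}\sin\omega Y_k\big].$$

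Using $\int_0^\infty\sin(\omega y)W(\omega)\,d\omega=ye^{-|y|}$, we obtain

$$\int_0^\infty\arg Z_X(s_\omega)W(\omega)\,d\omega=-\sum_{k\ge1}\frac1k\mathbb E\big[Y_ke^{-Y_k-|Y_k|}\big]\le\sum_{k\ge1}\frac1k\mathbb E\max\{-Y_k,0\}.$$

Kac's formula [19] states that every random walk with independent, identically distributed, integrable steps satisfies

$$\sum_{k=1}^j\frac1k\mathbb E\max\{-Y_k,0\}=\mathbb E\max_{0\le k\le j}(-Y_k).$$

We bound the right-hand side as in [20]. The process $e^{-2Y_k}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $\max_{k\le j}(-Y_k)\ge y$ has probability at most $e^{-2y}$. Integrating over $y>0$ bounds the expectation by $1/2$ for every $j$. ■

*Proof of Theorem 2, part 3, second bound.* Let $\epsilon:=5d^{-1/5}$. By part 2, we may assume $\epsilon\le1/4$. It suffices to show that $c=(\frac32+2\epsilon)\mu$ is not a global rate. Suppose that it is, and set

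$$\sigma:=\Big(\frac32+\epsilon\Big)\mu,\qquad\delta:=\frac{\epsilon^2}{12},\qquad N:=\lceil24\epsilon^{-5/2}\rceil,\qquad\omega_j:=j\delta\quad(1\le j\le N).$$

Then $c/\sigma\ge1+\epsilon/2$, $N\delta\ge2/\sqrt\epsilon$, and $(2N+1)^2\le49^2\epsilon^{-5}\le d$.

*Step 1: Every multiplier fails at a grid frequency.* Fix a unit vector $\xi\in\ker A$ and a law in $\mathcal X$. Let

$$\vartheta(\omega):=\phi_\xi(\omega)-\arg Z_X(s_\omega)<\frac{3\pi}2.$$

By (12) and Lemma 9, $\int_0^\infty(\vartheta-\pi/2)W\ge\epsilon$. The range $\omega>2/\sqrt\epsilon$ contributes at most $\epsilon/2$ to this integral. Hence $\vartheta(\omega)\ge\pi/2+\pi\epsilon/4$ for some $\omega\in[0,2/\sqrt\epsilon]$.

A harmonic function bounded in modulus by $C$ on a disc of radius $R$ has gradient norm at most $4C/(\pi R)$ at the center. Apply this on the line $\operatorname{Re}s=-1$ to $\arg h_\xi(\sigma s)$ with $(C,R)=(\pi,\epsilon/2)$, and to $\arg Z_X(s)$ with $(C,R)=(\pi/2,1)$. It shows that $\vartheta$ has Lipschitz constant at most $8/\epsilon+2\le9/\epsilon$. Some $\omega_j$ lies within $\delta$ of $\omega$, and $9\delta/\epsilon=3\epsilon/4<\pi\epsilon/4$. Therefore

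$$\phi_\xi(\omega_j)-\arg Z_X(s_j)>\frac\pi2\qquad\text{for some }j\in\{1,\dots,N\}. \tag{17}$$

*Step 2: The frequencies can be decoupled.* Choose $2N+1$ unit vectors in $\ker A$ successively. Require each new vector to be orthogonal to $\xi$, $(\operatorname{Re}P_j)\xi$, and $(\operatorname{Im}P_j)\xi$ for all $j$ and all previously chosen $\xi$. There are at most $2N(2N+1)<d$ constraints, so this is possible. Since each $P_j$ is symmetric, $\xi^TP_j\xi'=0$ for any two distinct chosen vectors.

For $j=1,\dots,N$ in turn, remove from the remaining list two vectors $\xi_j,\xi_j'$ with the largest lags at $\omega_j$. One vector $\xi_0$ is left, and

$$\min\{\phi_{\xi_j}(\omega_j),\ \phi_{\xi_j'}(\omega_j)\}\ge\phi_{\xi_0}(\omega_j)\qquad\text{for every }j. \tag{18}$$

The nonzero vectors

$$\gamma_j:=h_{\xi_j}(\sigma s_j)^{-1/2}\,\xi_j+\mathrm i\,h_{\xi_j'}(\sigma s_j)^{-1/2}\,\xi_j'$$

satisfy (14), with

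$$\lambda_j=e^{-\mathrm i\phi_{\xi_j}(\omega_j)}+e^{-\mathrm i\phi_{\xi_j'}(\omega_j)}.$$

Given a law in $\mathcal X$, take $j$ from (17) with $\xi=\xi_0$. By (18), both $\phi_{\xi_j}(\omega_j)-\arg Z_X(s_j)$ and $\phi_{\xi_j'}(\omega_j)-\arg Z_X(s_j)$ lie in $(\pi/2,3\pi/2)$. Thus $\operatorname{Re}[\lambda_jZ_X(s_j)]<0$.

*Step 3: A mixture of the frequencies satisfies (15).* As the law ranges over $\mathcal X$, the vectors $(\operatorname{Re}[\lambda_jZ_X(s_j)])_{j=1}^N$ form a nonempty convex set. By Step 2, this set misses the nonnegative orthant. Separation gives weights $\nu_j\ge0$, not all zero, such that

$$\Delta(\tau):=\sum_j\nu_j\operatorname{Re}\big[\lambda_j(1-e^{s_j\tau})\big]$$

satisfies $\mathbb E\Delta(X)\le0$ for every law in $\mathcal X$.

For $\tau'<0<\tau$, consider the law on $\{\tau',\tau\}$ with masses proportional to $1/(e^{-2\tau'}-1)$ and $1/(1-e^{-2\tau})$. It has $\mathbb Ee^{-2X}=1$, so

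$$\frac{\Delta(\tau')}{e^{-2\tau'}-1}\le\frac{\Delta(\tau)}{e^{-2\tau}-1}.$$

Choose $\beta$ between the supremum of the left side and the infimum of the right side. Then $\Delta(\tau)\le\beta(e^{-2\tau}-1)$ for all real $\tau$. The vectors $\sqrt{\nu_j}\gamma_j$ therefore satisfy both (14) and (15), and Lemma 7 gives a contradiction. This completes the proof of Theorem 2. ■

## VI. CONCLUSION

This paper quantifies the acceleration available from rewriting the Lagrangian of an equality-constrained problem. Within the reformulations of Definition 1, the strong convexity constant can be exceeded. The limits are $\mu$ for quadratic certificates, $2\mu$ for asymptotic decay, and $3\mu/2$ for global exponential stability as $d\to\infty$.

The exact global limit for a fixed $d$ remains open. We locate it in $[1.5\mu,\,1.55\mu]$ for $d\ge2$, and only in $[1.5\mu,\,2\mu]$ for $d=1$. The limits do not cover time-varying, nonlinear, or objective-dependent transformations. They also do not account for the cost of the inner problem or of discretization.

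## APPENDIX

### A. Proof of Lemma 7

*Step 1: The spiral.* For $t\in\mathbb R$, define

$$a(t):=\operatorname{Re}\sum_j\gamma_je^{\sigma s_jt},\qquad z(t):=-\operatorname{Re}\sum_j(\sigma s_jJ+K)^{-1}E^T\gamma_je^{\sigma s_jt}.$$

Write $z(t)=(w(t),p(t))$ and $x(t):=Ez(t)$. Then $J\dot z=-Kz-E^Ta$, and

$$\zeta(t):=\theta x(t)-\frac{a(t)}{l_f}=-\operatorname{Re}\sum_jP_j\gamma_je^{\sigma s_jt}.$$

With $t_1:=2\pi/(\sigma\delta)$ and $R:=e^{\sigma t_1}>1$, the signals are self-similar:

$$z(t-t_1)=Rz(t),\qquad a(t-t_1)=Ra(t). \tag{19}$$

The frequencies are distinct and positive, so $a$ is not identically zero.

*Step 2: The objective.* We use the standard convex interpolation construction; compare [21]. For $t,t'\in\mathbb R$ and $\tau:=\sigma(t'-t)$, (14) gives

$$a(t)^T\zeta(t')=-\frac12e^{-2\sigma t}\sum_j\operatorname{Re}\big[\lambda_je^{s_j\tau}\big].$$

Set $\varphi_t:=\frac\beta2e^{-2\sigma t}$. Then (15) says that $\varphi_t+a(t)^T(\zeta(t')-\zeta(t))\le\varphi_{t'}$. Consequently,

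$$\varphi(\zeta):=\sup_{t\in\mathbb R}\big\{\varphi_t+a(t)^T(\zeta-\zeta(t))\big\}$$

is closed, proper, and convex, with $\varphi(\zeta(t))=\varphi_t$ and $a(t)\in\partial\varphi(\zeta(t))$.

The Moreau envelope $\tilde\varphi(y):=\min_\zeta\{\varphi(\zeta)+\frac{l_f}2\|\zeta-y\|^2\}$ is convex and has an $l_f$-Lipschitz gradient. That gradient equals $a(t)$ at $\zeta(t)+a(t)/l_f=\theta x(t)$. Define

$$f_0(x):=\frac{m_f}2\|x\|^2+\frac1\theta\tilde\varphi(\theta x).$$

This function is $m_f$-strongly convex, and its gradient has Lipschitz constant $m_f+\theta l_f=l_f$. It satisfies $\nabla f_0(x(t))=m_fx(t)+a(t)$, so $z(t)$ solves (5) with objective $f_0$.

Let $f$ be the convolution of $f_0$ with a smooth probability density supported in the unit ball. Then $f\in\mathcal F\cap\mathcal C^\infty$ and $\|\nabla f-\nabla f_0\|\le l_f$ everywhere. Hence $J\dot z(t)+\nabla\mathcal L_f(z(t))$ is bounded on $\mathbb R$. Its $p$-block and the Lipschitz inverse furnished by (R1) show that

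$$\sup_{t\in\mathbb R}\|p(t)-p^\star(w(t))\|<\infty. \tag{20}$$

Let $F$ be the vector field of (4) for $f$. Since $\nabla\mathcal L_f$ is Lipschitz, the $w$-block and (20) give

$$C':=\sup_{t\in\mathbb R}\|\dot w(t)-F(w(t))\|<\infty. \tag{21}$$

There is $t_0$ with $w(t_0)\ne0$. Otherwise $z$ would be bounded by (20), hence zero by (19). Then $a(t)=\nabla f_0(0)$ would be constant, hence zero by (19), contrary to Step 1.

*Step 3: Failure of the rate.* Let $\Lambda$ be a Lipschitz constant of $F$. Let $w_k$ be the trajectory of (4) that starts at $w(t_0-kt_1)=R^kw(t_0)$. By (19), (21), and Grönwall's inequality,

$$\|w_k(t)-R^kw(t_0+t)\|\le C'te^{\Lambda t},\qquad t\ge0.$$

Suppose the global estimate of Definition 2 holds for $f$. Then

$$\|w_k(t)-w_\star\|\le C_fe^{-ct}\|R^kw(t_0)-w_\star\|.$$

Dividing by $R^k$ and letting $k\to\infty$ with $t$ fixed gives

$$\|w(t_0+t)\|\le C_fe^{-ct}\|w(t_0)\|.$$

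At $t=jt_1$, this reads $e^{-\sigma jt_1}\le C_fe^{-cjt_1}$ for all positive integers $j$. That is impossible because $\sigma<c$. ■

### B. Proof of Lemma 8

For $\tau\le0$, the left side of (16) is nonpositive and the right side is nonnegative. For $\tau>0$, put $y:=\omega\tau$. Subtracting $\omega(\cosh\tau-\cos y)$ from both sides and dividing by $\omega$ turns (16) into

$$\Psi:=\cos y-e^{-\tau}-\tau\frac{\sin y}y\le\frac4{27}\omega^2(\cosh\tau-\cos y). \tag{22}$$

If $y\le\pi$, then $\sin y/y\in[0,1]$ and $\cos y\le\sin y/y$. Hence

$$e^{-\tau}+\tau\frac{\sin y}y\ge(e^{-\tau}+\tau)\frac{\sin y}y\ge\cos y,$$

so $\Psi\le0$ and (22) holds.

If $y>\pi$, the right side of (22) is at least $\frac{2y^2}{27}+\frac{y^2\tau^2}{162}$, because $\cosh\tau-1\ge\tau^2/2+\tau^4/24$. The arithmetic-geometric mean inequality gives

$$\Psi\le\cos y+\frac\tau y\le\cos y+\frac{81}{2y^4}+\frac{y^2\tau^2}{162}\le\cos y+\frac12+\frac{y^2\tau^2}{162}.$$

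It remains to check that $\cos y+\frac12\le\frac{2y^2}{27}$. For $\pi<y\le3\pi/2$, this follows from $\cos y\le0$ and $2\pi^2/27>1/2$. For $y>3\pi/2$, it follows from $2y^2/27>\pi^2/6>3/2$. This proves (16).

For the integral, the factorization $1+\mathrm i\Gamma(\omega)=(1+\frac23\mathrm i\omega)^2(1-\frac13\mathrm i\omega)$ gives

$$\arctan\Gamma(\omega)=2\arctan\frac{2\omega}3-\arctan\frac\omega3.$$

For $r>0$, Lemma 6 with $g(s)=\log(s+1+r)$ and $\sigma=1$ yields $\int_0^\infty\arctan(\omega/r)W(\omega)\,d\omega=1/(1+r)$. Taking $r=3/2$ and $r=3$, the integral equals $\frac45-\frac14=\frac{11}{20}$. ■
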